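\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\snr}{\mathrm{snr}}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\RIT}{R_{\mathrm{IT}}}
\newcommand{\SER}{\mathrm{SER}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Sparse superposition codes under optimal decoding with deterministic coding matrices: capacity for $\snr\le 5/4$}
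\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The ``spectral criterion'' of \cite{hou} predicts which rotational invariant random matrices make sparse superposition codes capacity-achieving. We prove that, at moderate signal-to-noise ratio, it holds with no randomness in the matrix. We consider real $M\times N$ matrices with $N\le M^2$, section size $B\to\infty$, equal column norms, coherence $o(1/\ln B)$ and a spectral bound on the entrywise square of the Gram matrix. If $\snr$ times the largest normalized eigenvalue is at most $5/4$, the information-theoretic threshold depends on the spectrum only, and equals the predicted one. In particular, equiangular tight frames, mutually unbiased bases and explicit partial Hadamard matrices achieve the capacity of the gaussian channel for $\snr\le5/4$, that is, up to $0.58$ bit per symbol. This needs no power allocation, spatial coupling or modulation. For any fixed $\snr$, a number of power levels that depends only on $\snr$ brings the mutual information to capacity. The decoder is the optimal one and is not claimed to be efficient.
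\end{abstract}

\section{Introduction and setting}

Sparse superposition (SS) codes reach the capacity of the additive white gaussian noise channel under optimal decoding, with equal power in all sections. This was proved for i.i.d.\ gaussian coding matrices in \cite{jb12}, and for Bernoulli and binomial entries in \cite{tkt,tt}. Efficient decoders reach capacity with the help of power allocation or spatial coupling \cite{jb14,rgv,bk}. Hou, Liu, Fu and Barbier \cite{hou} studied rotational invariant ensembles by the replica method. For large sections they predicted that capacity is achieved exactly when the non-zero spectrum becomes flat. They also predicted that vector approximate message-passing (VAMP) stops, for every spectrum, at or below the rate $\snr/(2(1+\snr))$ nats. VAMP with power allocation was then studied in \cite{xu}.

These results average over a random matrix. Yet the criterion mentions only the spectrum, and simulations use fast structured transforms \cite{hou,vtb}. One may thus ask whether a \emph{given} matrix can be recognized as capacity-achieving from its Gram matrix. Existing tools for structured matrices describe particular algorithms. Coherence conditions guarantee recovery by thresholding and related methods \cite{chj,bcj}, and universality theorems transfer the behavior of message-passing and convex estimators to nearly deterministic matrices \cite{dls,dsl,wzf}. They do not reach the rates between the VAMP threshold and capacity. To our knowledge, no explicit real matrix was known to work there with equal power.

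We give such matrices, and a checkable sufficient condition, for $\snr\le5/4$. At $\snr=1$, for instance, they achieve the capacity of $0.5$ bit, whereas the VAMP threshold is $0.36$ bit. All statements are proved. The restriction on $\snr$ is a real limitation of our argument: we do not settle equal-power codes beyond it, and Section~\ref{sec:persp} discusses the obstacle.

The proof shows that at almost every noise level the output either looks gaussian or reveals the message. An area argument then locates the jump. This outline comes from the analysis of Reed--Muller codes \cite{kudekar} and of all-or-nothing transitions in regression \cite{rxz}. Here neither symmetry nor randomness of the code is available. Instead we use that the $N$ columns far outnumber the $M$ dimensions, so the Hessian of the output log-density cannot be anomalous along many of them. This makes the log-likelihood ratio of a column nearly a parabola in its amplitude, wherever the column cannot be identified.

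The \emph{message} $\bx\in\{0,1\}^N$ has $L$ sections of size $B$, with $N=LB$. Each section contains a single $1$, at an independent uniform position. The \emph{coding matrix} $\bA\in\mathbb{R}^{M\times N}$ is deterministic, and the receiver sees
\[
\by=\bA\bx+\bz,\qquad \bz\sim\mathcal{N}(0,\snr^{-1}\bI).
\]
Information is measured in nats, so the capacity is $C=\frac12\ln(1+\snr)$. We write $\beta=\ln B$ and consider sequences of codes with
\begin{equation}\label{regime}
B\to\infty,\qquad N\le M^2,\qquad L\beta/M\to R\in(0,\infty).
\end{equation}
The section size may grow arbitrarily slowly, or be polynomial in $M$. Note that \eqref{regime} implies $L=o(M)$, $B=O(M\beta)$ and $\beta=O(\ln M)$.

\section{The decoder and the coding matrices}

The optimal decoder outputs in each section the position of largest posterior probability. It minimizes the expectation of the section error rate $\SER$, the fraction of wrongly decoded sections.

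Let $\bW=\bA^\intercal\bA$, and let $\circ$ be the entrywise product. We call a sequence of matrices obeying \eqref{regime} \emph{admissible} if the eigenvalue distribution of $B^{-1}\bA\bA^\intercal$ converges to a law $\rho$, and
\begin{itemize}
\item[(A1)] $W_{ii}=M/L$ for all $i$, and $\max_{i\ne k}|W_{ik}|\to0$;
\item[(A2)] $v^\intercal(\bW\circ\bW)v\le B^{o(1)}\|v\|^2$ for all $v\perp\one$.
\end{itemize}
Condition (A1) says that the power is flat and that the coherence is $o(1/\ln B)$. If $\|\bA\|^2=O(B)$, it gives the power constraint $\E\|\bA\bx\|^2=M+O(L)$, and $\rho$ has mean $1$. The partition of the columns into sections is arbitrary.

The map $\bQ\mapsto(a_i^\intercal\bQ a_i)_{i\le N}$, where the $a_i$ are the columns, has Gram matrix $\bW\circ\bW$. So (A2) is equivalent to
\begin{equation}\label{design}
\sum_{i\le N}\Big(a_i^\intercal\bQ a_i-\frac{\tr(\bA\bA^\intercal\bQ)}{N}\Big)^2\le B^{o(1)}\|\bQ\|_F^2
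\end{equation}
for all symmetric $\bQ$. Here are four admissible families. The first three are row-orthogonal, meaning $\bA\bA^\intercal=B\bI$.

$\bullet$ $(i)$ \emph{Equiangular tight frames} obeying \eqref{regime}. The off-diagonal entries of $\bW$ have a common modulus, at most $\sqrt M/L\to0$. Thus $\bW\circ\bW$ is a combination of $\bI$ and $\one\one^\intercal$, with norm at most $(M/L)^2=O(\beta^2)$ on $\one^\perp$.

$\bullet$ $(ii)$ \emph{Mutually unbiased bases.} Take $\bA=\sqrt{M/L}\,[\mathbf{O}_1,\dots,\mathbf{O}_r]$, with orthogonal matrices $\mathbf{O}_t$ such that the entries of $\mathbf{O}_t^\intercal\mathbf{O}_{t'}$ are $\pm M^{-1/2}$ for $t\ne t'$. The two bounds in $(i)$ hold again. When $M$ is a power of $4$, Kerdock codes give $M/2$ such bases, each a Walsh--Hadamard matrix with signed rows \cite{ccks}. Any rate $R$ is obtained with $B\le M$ a power of $2$ and $r=\lceil RB/\beta\rceil$.

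$\bullet$ $(iii)$ \emph{Gold sequences} \cite{gold}. Let $M=2^n$ and $N=M^2$. Keep the rows of the $N\times N$ Walsh--Hadamard matrix indexed by $\Omega=\{(t,t^3):t\in\mathbb{F}_{2^n}\}$, scaled to have entries $\pm L^{-1/2}$. Weil's bound gives $|W_{ik}|\le2\sqrt M/L$. The eigenvalues of $\bW\circ\bW$ on $\one^\perp$ are $N|\Omega\cap(\Omega+v)|/L^2\le2(M/L)^2$, $v\ne0$. Any rate is obtained with $\log_2B=\lfloor2^pR/\ln2\rfloor$, $n=\log_2B-p$ and $p\to\infty$.

$\bullet$ $(iv)$ \emph{Other spectra.} Take $\bT\bA$, with $\bA$ from $(iii)$ and $\bT$ diagonal. Let the $T_{jj}^2$ be bounded numbers of mean $1$ whose empirical law tends to $\rho$. Then \eqref{design} is inherited. By Hoeffding's inequality, (A1) holds for all but a vanishing fraction of the orderings of the diagonal.

\section{Information-theoretic analysis}

\subsection{The large section size limit, and main result}

In our units, the replica prediction of \cite{hou} for the information-theoretic threshold is
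\[
\RIT=\frac12\int\ln(1+\snr\,\lambda)\,d\rho(\lambda).
\]
By Jensen's inequality $\RIT\le C$, with equality if and only if $\rho=\delta_1$.

\begin{theorem}\label{main}
Consider an admissible sequence of matrices with $\snr\,\|\bA\|^2/B\le5/4$. Then
\[
I(\bx;\by)/M\to\min(R,\RIT).
\]
If $R<\RIT$, the optimal decoder has $\E\,\SER\to0$. If $R>\RIT$, every decoder has $\liminf\E\,\SER\ge1-\RIT/R$.
\end{theorem}

So in this range the threshold equals capacity if and only if $\rho=\delta_1$. In particular, for $\snr\le5/4$, the families $(i)$--$(iii)$ have vanishing section error rate at every rate below $C$. Larger $\snr$ is covered by superposing a fixed number of copies of the code.

\begin{corollary}\label{layers}
Fix any $\snr>0$. Put $d=\lceil\log_{9/4}(1+\snr)\rceil$, $s=(1+\snr)^{1/d}-1$ and $P_t=s(1+s)^{t-1}/\snr$, so that $\sum_{t\le d}P_t=1$. Let $\bA$ be admissible and row-orthogonal, with $R=C/d$. Then the SS code with matrix $[\sqrt{P_1}\bA,\dots,\sqrt{P_d}\bA]$ has rate tending to $C$, and
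\[
I(\bx;\by)=MC+o(M),\qquad H(\bx\mid\by)=o(M).
\]
\end{corollary}

\subsection{A Poisson model}

We keep the hypotheses of Theorem~\ref{main}. Let $\bG=\sqrt{\snr}\,\bA$, with columns $g_i$, and $\bS=\bG\bG^\intercal/B\preceq\frac54\bI$. Let $\mu$ be the limiting spectral law of $\bS$, and $s_p=\int s^p\,d\mu(s)$. Then $\|g_i\|^2=\tr\bS/L$, and \eqref{design} reads
\begin{equation}\label{des}
\sum_{i\le N}\big(g_i^\intercal\bQ g_i-\tr(\bS\bQ)/L\big)^2\le\Lambda\|\bQ\|_F^2
\end{equation}
for some $1\le\Lambda=B^{o(1)}$.

We first replace the message by a vector $X$ with i.i.d.\ Poisson entries of mean $1/B$. In this model $L$ and $B$ need not be integers. For $\tau\in(0,1]$ set
\[
u=\bG(X-\one/B),\qquad Y=u+Z/\sqrt\tau,\qquad Z\sim\mathcal{N}(0,\bI),
\]
so that $u$ is centered with covariance $\bS$. Let $q$ be the density of $Y$, and let $\hat u(y)$ and $\bK(y)$ be the posterior mean and covariance of $u$. The score and the Hessian are
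\[
\psi=-\nabla\ln q=\tau(y-\hat u),\qquad \bH=\nabla\psi=\tau\bI-\tau^2\bK.
\]
Both grow at most polynomially and $Y$ has all moments, which justifies the integrations by parts below. Put $\bar\bK=\E\bK(Y)$, $\bJ=\E\bH=\E\psi\psi^\intercal$, and
\[
m_L(\tau)=\tr\bar\bK/M,\qquad j_L(\tau)=\tr(\bS\bJ)/M.
\]
We use the identities $\frac{d}{d\tau}I(X;Y)=\frac M2m_L$ and $\frac{d}{d\tau}\bar\bK=-\E\bK^2$ from \cite{gsv,pp}. We also use the linear estimation bound $\bar\bK\preceq\bS(\bI+\tau\bS)^{-1}$. They give
\begin{equation}\label{fisher}
\tfrac49\tau\bI\preceq\bJ\preceq\tau\bI,\qquad \frac{d\bJ}{d\tau}=\tau^{-2}\E\bH^2,
\end{equation}
and $\limsup m_L(\tau)\le m_G(\tau):=\int\frac{s}{1+\tau s}d\mu$. Note that $\frac12\int_0^1m_G=\RIT$.

The Poisson law satisfies $\E X_iF(Y)=B^{-1}\E F(Y+g_i)$. Hence $w_i(y):=\E[X_i\mid Y=y]=q(y-g_i)/(Bq(y))$. If $\iota$ is a uniform index in $\{1,\dots,N\}$, independent of $Y$, then
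\begin{equation}\label{palm}
\E F(\iota,Y+g_\iota)=\frac1L\sum_{i}\E X_iF(i,Y).
\end{equation}
Our main object is the random function
\[
\ell(a)=\ln q(Y)-\ln q(Y+ag_\iota),\qquad a\in[0,1].
\]
We have $e^{\ell(1)}=Bw_\iota(Y+g_\iota)$ and $\E w_i^2\le\E X_i^2$, so
\begin{equation}\label{expmom}
\E e^{-\ell(1)}=1,\qquad \E e^{\ell(1)}\le B+1.
\end{equation}
The added column is hard to identify when $\ell$ is below the level
\[
b=\beta-\ln(\Lambda\beta^3)=(1-o(1))\beta .
\]
Finally, let $\Delta=\psi(Y+g_\iota)-\psi(Y)$.

\subsection{Proof of Theorem \ref{main}}

We need four lemmas. The first is the source of the constant $5/4$.

\begin{lemma}\label{num}
If $R\le\RIT$, then
\[
s_1-\sqrt{2Rs_2}>\tfrac12\big(s_1-\sqrt{2Rs_1}\big)\ge0.
\]
\end{lemma}
\begin{proof}
The function $\ln(1+s)/s=\int_0^1(1+ts)^{-1}dt$ is convex, and is below $0.65$ at $s=5/4$. So $\ln(1+s)\le s-0.28s^2$ on $[0,5/4]$. With $x=2R/s_1$ and $y=s_2/s_1\le5/4$, this gives $x\le1-0.28y$. In particular $x\le1$, which is the second inequality. The first is equivalent to $x^{-1/2}+1>2\sqrt y$. The function $(1-0.28y)^{-1/2}+1-2\sqrt y$ has derivative less than $0.27-0.89$ on $(0,5/4]$. Its value at $5/4$ is $0.65^{-1/2}+1-\sqrt5>0.004$.
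\end{proof}

The next lemma says that an accurate estimate of the codeword forces an accurate estimate of the message.

\begin{lemma}\label{rip}
Let $X$ be the Poisson vector or the message $\bx$, and let $u=\bG(X-\one/B)$. Let $O$ be any observation and let $X'$ be a conditionally independent copy of $X$ given $O$. Put $\epsilon=L^{-1}\sum_i\E(X_i-X_i')^+\in[0,1]$. Then
\[
\frac1M\E\|u-\E[u\mid O]\|^2\ge\epsilon\big(s_1-\sqrt{2Rs_2}\big)-o(1).
\]
\end{lemma}
\begin{proof}
Let $u'=\bG(X'-\one/B)$. The mean-square error is $\E\|u\|^2-\E\ip{u}{u'}$. In both models $\E\|u\|^2=\tr\bS-O(L)$, since the covariance of $\bx$ is $B^{-1}(\bI-\mathbf{P})$ with $\mathbf{P}$ a projection of rank $L$. As $\E u'=0$,
\begin{equation}\label{split}
\E\ip{u}{u'}\le\frac{\tr\bS}{L}\sum_i\E X_iX_i'+\sum_i\E X_i\eta_i,
\end{equation}
where $\eta_i=\sum_{k\ne i}\ip{g_i}{g_k}(X_k'-1/B)$. For non-negative integers, $xx'\le\min(x,x')+x(x-1)+x'(x'-1)$. So the first term of \eqref{split} is at most $Ms_1(1-\epsilon)+o(M)$.

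For the second term fix $\nu=\sqrt{2R/s_2}$, and let $\sigma_i^2=g_i^\intercal\bS g_i=O(\beta)$. With $c_k=\nu\ip{g_i}{g_k}$, (A1) gives, uniformly in $i$,
\[
\ln\E e^{\nu\eta_i}\le\frac1B\sum_{k\ne i}(e^{c_k}-1-c_k)\le(1+o(1))\frac{\nu^2\sigma_i^2}2.
\]
The first step is an equality in the Poisson model. For $\bx$ it follows by using $\ln t\le t-1$ in each section. Thus $\E e^{\nu(\eta_i-\theta_i)}\le1/B$ for $\theta_i=\beta/\nu+(1+o(1))\nu\sigma_i^2/2$. Now write
\[
X_i\eta_i\le X_i'|\eta_i|+X_i(\eta_i-\theta_i)^++\theta_i(X_i-X_i')^+.
\]
Up to an additive $o(1)$ coming from its own section, $\eta_i$ is independent of $X_i'$, centered, and of variance at most $\sigma_i^2$. So the first term has mean $O(\sqrt\beta/B)$. The second has mean $O(1/B)$, because $xt^+\le x^2+e^t$ for $x\ge0$. Summed over $i$, these two terms give $O(L\sqrt\beta)=o(M)$.

In the third term, $\E(X_i-X_i')^+\le1/B$. By \eqref{des} with $\bQ=\bS$,
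\[
\frac1B\sum_i\Big|\sigma_i^2-\frac{\tr\bS^2}L\Big|\le\frac{\sqrt{N\Lambda\tr\bS^2}}B=o(M).
\]
So we may replace $\sigma_i^2$ by $\tr\bS^2/L$. The third term then sums to $M\epsilon(R/\nu+\nu s_2/2)+o(M)=M\epsilon\sqrt{2Rs_2}+o(M)$.
\end{proof}

We return to the Poisson model. The functions $m_L$ and $j_L$ are bounded and monotone. By Helly's theorem, every subsequence has a further one along which they converge pointwise, to limits $m$ and $j$. We work along such a subsequence.

\begin{lemma}\label{generic}
For almost every $\tau\in(0,1)$ we have $j(\tau)\ne2R$, and along a further subsequence depending on $\tau$:
\begin{itemize}
\item[(a)] $\E\|\bH(Y)\|_F^2=O(M)$;
\item[(b)] $\E\|\Delta\|^2=O(\beta)$ and $\E\|\Delta\|^2\ind(\ell(1)\ge b)=o(\beta)$;
\item[(c)] $\psi(Y)^\intercal\bS\psi(Y)/M\to j(\tau)$ in probability.
\end{itemize}
\end{lemma}
\begin{proof}
By \eqref{fisher} and $\E\bH^2\succeq\bJ^2$ we have $j_L'\ge(4/9)^2\tr\bS/M$. So $j$ is strictly increasing, and equals $2R$ at most once.

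\emph{Parts (a) and (b).} By \eqref{fisher}, $\int_0^1\E\|\bH\|_F^2\,d\tau\le M$. Next, $q$ and $p=q(\cdot-g_i)$ solve the heat equation in the variable $t=1/\tau$. Integration by parts gives de Bruijn's identity for $f$-divergences (see \cite{guo}):
\[
\frac{d}{dt}\int qf(p/q)=-\frac12\int qf''(p/q)\|\nabla(p/q)\|^2.
\]
Taking $f(x)=x\phi(\ln x)$ and averaging over $i$,
\[
\frac{d}{d\tau}\E\phi(\ell(1))=\frac1{2\tau^2}\E\big[(\phi'+\phi'')(\ell(1))\|\Delta\|^2\big].
\]
For $\phi(x)=x$, \eqref{expmom} gives $0\le\E\phi(\ell(1))\le\ln(B+1)$. For $\phi(x)=\ln(1+e^{x-b})$, it gives $0\le\E\phi(\ell(1))=O(\ln(\Lambda\beta^3))$, and $\phi'+\phi''\ge\frac12\ind(x\ge b)$. Hence
\[
\frac{\E\|\bH\|_F^2}{M}+\frac{\E\|\Delta\|^2}{\beta}+\frac{\E\|\Delta\|^2\ind(\ell(1)\ge b)}{\ln(\Lambda\beta^3)}
\]
has a bounded integral over $\tau$. By Fatou's lemma its lower limit is finite for almost every $\tau$. This proves (a) and (b).

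\emph{Part (c).} Since $\bH=\psi\psi^\intercal-\nabla^2q/q$,
\begin{equation}\label{zeta}
\psi^\intercal\bS\psi=\tr(\bS\bH)+\zeta,\qquad \E\zeta(Y)^2=O(M),
\end{equation}
where $\zeta(Y)=\tau\E[Z^\intercal\bS Z-\tr\bS\mid Y]$. It therefore suffices to show that $\tr(\bS\bK(Y))$ is within $o(M)$ of its mean in $L^1$. We do so at every continuity point $\tau$ of $m$.

Consider an observation $O=\bT u+Z$ with $\|\bT\|=O(1)$, and its information density $\imath(X;O)$ as a function of $(X,Z)$. Its gradient in $Z$ is $\bT(u-\E[u\mid O])$, of mean squared norm $O(M)$. Adding $1$ to $X_i$ changes it by $\ln q_O(O)-\ln q_O(O+\bT g_i)$, where $q_O$ is the density of $O$. The bounds \eqref{expmom} hold for this increment too, so its second moment is $O(\beta^2)$. The gaussian and Poisson Poincar\'e inequalities now give $\operatorname{Var}\imath(X;O)=O(M+L\beta^2)=O(M\beta)$.

Fix a small $h>0$, and let $Y'=\sqrt h\,\bS^{1/2}u+Z'$ with fresh noise $Z'$. Put
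\[
\xi(Y)=\E[\imath(X;Y,Y')-\imath(X;Y)\mid Y].
\]
Then $\operatorname{Var}\xi=O(M\beta)$. Also $\xi(y)=I(u;Y'\mid Y=y)$, so $\xi\le\frac h2\tr(\bS\bK)$ by the gaussian bound on entropy. The pair $(Y,Y')$ is equivalent to a degraded version of the observation at level $\tau+2h$. Integrating the I-MMSE relation in $h$ thus gives $\E\xi\ge\frac h2\tr(\bS\bar\bK(\tau+2h))$. So $\tr(\bS\bK)-2\xi/h$ is non-negative, with mean at most $2M(m_L(\tau)-m_L(\tau+2h))$. Consequently
\[
\limsup\frac{\E|\tr(\bS\bK)-\tr(\bS\bar\bK)|}M\le4\big(m(\tau)-m(\tau+2h)\big).
\]
Let $h\to0$.
\end{proof}

The last lemma is the heart of the proof.

\begin{lemma}\label{dich}
For almost every $\tau\in(0,1)$:
\begin{itemize}
\item[$(i)$] if $j(\tau)<2R$, then $m(\tau)=m_G(\tau)$;
\item[$(ii)$] if $j(\tau)>2R$ and $R\le\RIT$, then $m(\tau)=0$.
\end{itemize}
\end{lemma}
\begin{proof}
Fix $\tau$ and a subsequence as in Lemma~\ref{generic}, and put $\gamma=j(\tau)/R$.

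\emph{The slopes at the endpoints.} We have $\ell(0)=0$ and $\ell'(a)=\ip{g_\iota}{\psi(Y+ag_\iota)}$. So $\E\ell'(0)^2=\tr(\bS\bJ)/L=O(\beta)$. Also $\ell'(1)=\ell'(0)+\ip{g_\iota}{\Delta}$ and $\|g_\iota\|^2=O(\beta)$. By Lemma~\ref{generic}(b),
\begin{equation}\label{ui}
\E\ell'(1)^2=O(\beta^2),\quad \E|\ell'(1)|\ind(\ell(1)\ge b)=o(\beta).
\end{equation}
By \eqref{palm} and $\E\psi=0$, the mean slope is
\begin{equation}\label{slope}
\E\ell'(1)=\frac{\E\ip{u}{\psi}}L=\frac{\tau Mm_L}{L}=\Big(\frac{\tau m(\tau)}R+o(1)\Big)\beta.
\end{equation}

\emph{The curvature below level $b$.} For $F\ge0$ and each $a$, the change of variable $y=Y+ag_\iota$ gives
\begin{equation}\label{com}
\E F(\iota,Y+ag_\iota)\ind(\ell(a)<b)\le e^b\,\E F(\iota,Y),
\end{equation}
because $\ell(a)<b$ means $q(y-ag_\iota)<e^bq(y)$. We apply this to
\[
F_1=\Big(g_i^\intercal\bH g_i-\frac{\tr(\bS\bH)}L\Big)^2,\ \ F_2=\frac{\zeta^2}{L^2},\ \ F_3=\frac{\|\bH g_i\|^2}L.
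\]
By \eqref{des} and Lemma~\ref{generic}(a), $\E F_1(\iota,Y)=O(\Lambda M/N)=O(\Lambda\beta/B)$. By \eqref{zeta} and Lemma~\ref{generic}(a), $F_2$ and $F_3$ have mean $O(M/L^2)=O(\beta^3/B)$. Since $e^b=B/(\Lambda\beta^3)$,
\begin{equation}\label{path}
\E\int_0^1\ind(\ell(a)<b)\sum_{p=1}^3F_p(\iota,Y+ag_\iota)\,da=O(1).
\end{equation}

Let $\varrho(a)=\|\bS^{1/2}\psi(Y+ag_\iota)\|/\sqrt L$. Along the segment we have $\ell''=g_\iota^\intercal\bH g_\iota$, and so by \eqref{zeta}
\[
|\ell''-\varrho^2|\le\sqrt{F_1}+\sqrt{F_2},\qquad|\varrho'|\le\|\bS\|^{1/2}\sqrt{F_3}.
\]
By Lemma~\ref{generic}(c), $\varrho(0)^2/\beta\to\gamma$ in probability. The same holds for $\varrho(1)$. Indeed, by \eqref{palm} the law of $Y+g_\iota$ has density $\E[\sum_iX_i\mid Y]/L$ with respect to that of $Y$, and this density has second moment at most $1+1/L$.

Let $U\subset[0,1]$ be the union of those connected components of $\{\ell<b\}$ that contain $0$ or $1$. By \eqref{path}, $\varrho$ varies by $O_\PP(1)$ on each of them, and therefore
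\begin{equation}\label{parab}
\int_U|\ell''(a)-\gamma\beta|\,da=o_\PP(\beta).
\end{equation}
Let $a_1$ be the first point at which $\ell$ reaches $b$, with $a_1=1$ if there is none. Then \eqref{parab} gives
\begin{equation}\label{first}
\ell(a_1)=\tfrac12\gamma\beta a_1^2+o_\PP(\beta).
\end{equation}

\emph{Case $(i)$: $\gamma<2$.} By \eqref{first}, with probability tending to one $\ell$ never reaches $b$. Then $U=[0,1]$ and $\ell'(1)/\beta\to\gamma$ in probability. By \eqref{ui} the convergence also holds in mean, so \eqref{slope} gives $\tau m=j$. Since $\bJ=\tau\bI-\tau^2\bar\bK$, this says
\[
\tr\big[(\bI+\tau\bS)\big(\bS(\bI+\tau\bS)^{-1}-\bar\bK\big)\big]=o(M).
\]
The second factor is positive semidefinite and the first is at least $\bI$. Hence $m=m_G$.

\emph{Case $(ii)$: $\gamma>2$.} Now \eqref{first} shows that $\ell$ reaches $b$ with probability tending to one, and that $a_1\to\sqrt{2/\gamma}$. It may later come back below $b$, but then its final slope is limited. On the event $\{\ell(1)<b\}$, let $a_2\ge a_1$ be the last point with $\ell(a_2)=b$, and let $\delta=1-a_2>0$. Taylor's formula at $1$ and \eqref{parab} give
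\begin{align*}
0<\ell(a_2)-\ell(1)&=-\delta\ell'(1)+\int_{a_2}^1(a-a_2)\ell''(a)\,da\\
&\le\delta\big(-\ell'(1)+\tfrac12\gamma\beta\delta+o_\PP(\beta)\big).
\end{align*}
As $\delta\le1-a_1$, on this event $\ell'(1)\le\frac\beta2(\gamma-\sqrt{2\gamma})+o_\PP(\beta)$. With \eqref{ui} and \eqref{slope} we obtain
\[
\tau m\le\tfrac12\big(j-\sqrt{2Rj}\big)\PP(\ell(1)<b)+o(1).
\]
By \eqref{fisher}, $j\le\tau s_1\le s_1$, so $j(1-\sqrt{2R/j})\le\tau(s_1-\sqrt{2Rs_1})$.

Let $\epsilon$ be as in Lemma~\ref{rip}, with $O=Y$. Use \eqref{palm}, the bound $X_i\le(X_i-X_i')^++X_iX_i'$, and $\E[X_iX_i'\mid Y]=w_i^2$. They give
\[
\PP(\ell(1)<b)=\frac1L\sum_i\E X_i\ind\Big(w_i<\frac{e^b}B\Big)\le\epsilon+\frac{e^b}B,
\]
and $e^b/B\to0$. Together with Lemma~\ref{rip}, we have shown
\[
\epsilon\big(s_1-\sqrt{2Rs_2}\big)-o(1)\le m\le\tfrac\epsilon2\big(s_1-\sqrt{2Rs_1}\big)+o(1).
\]
By Lemma~\ref{num} this forces $\epsilon\to0$, and so $m=0$.
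\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Write $I_P$ for $I(X;Y)$ in the Poisson model at $\tau=1$. The first two steps show that
\begin{equation}\label{poi}
\liminf I_P/M\ge\min(R,\RIT).
\end{equation}
It suffices to prove this along subsequences on which $m_L$ and $j_L$ converge.

\emph{Step 1: $R\le\RIT$.} If $m=m_G$ almost everywhere, then $I_P/M\to\RIT\ge R$. Otherwise Lemma~\ref{dich} gives a $\tau$ with $m(\tau)=0$. At this $\tau$, Lemmas~\ref{num} and \ref{rip} give $\epsilon\to0$. An integer-valued variable $D$ has $H(D)\le\beta\E|D|+O(1/B)$, by comparison with the law proportional to $B^{-|k|}$. Hence
\[
H(X\mid Y)\le\sum_iH(X_i-X_i')\le2\epsilon L\beta+O(L)=o(M).
\]
Since $H(X)\ge L\beta$ and the information increases with $\tau$, \eqref{poi} follows.

\emph{Step 2: $R>\RIT$.} By Lemma~\ref{dich}$(i)$ it suffices to show that $j(\tau)<2R$ for almost every $\tau$. If $2R\ge s_1$, this follows from $j\le\tau s_1$. If $2R<s_1$, then by continuity there is $\kappa\in(0,1)$ with
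\[
2\kappa R=\int\ln(1+\kappa s)\,d\mu.
\]
Consider the Poisson model with the same $\bG$ and intensity $\kappa/B$, and mark its quantities with a tilde. It has parameters $B/\kappa$, $\kappa L$ and $\kappa\bS$, and it satisfies all our hypotheses. Its rate $\kappa R$ equals its threshold. Step 1 and $\tilde m\le\tilde m_G$ therefore give $\tilde m=\tilde m_G$ almost everywhere, along a subsequence. At such $\tau$ the matrix $\tilde\bJ-\tau(\bI+\tau\kappa\bS)^{-1}\succeq0$ has trace $o(M)$.

Now $Y$ is the sum of $\tilde Y$ and an independent vector, so $\bJ\preceq\tilde\bJ$. Thus
\[
j(\tau)\le\int\frac{s}{1+\kappa s}d\mu<\frac1\kappa\int\ln(1+\kappa s)\,d\mu=2R.
\]

\emph{Step 3: back to sections.} For $n\in\mathbb{N}^L$, draw $n_l$ independent uniform columns of $\bG$ from section $l$, for each $l$. Let $f(n)$ be the differential entropy of $Z$ plus the sum of all these columns. For independent $V,U_1,U_2$, data processing gives the Kaimanovich--Vershik inequality \cite{kv}
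\[
I(U_2;V+U_1+U_2)\le I(U_2;V+U_2).
\]
So $f$ is concave in each $n_l$ separately. In the Poisson model the section counts $n_l$ are independent with mean $1$, and their total entropy is $O(L)$. Jensen's inequality, applied one coordinate at a time, gives
\[
h(Y)\le\E f(n)+O(L)\le f(1,\dots,1)+O(L).
\]
That is, $I(\bx;\by)\ge I_P-O(L)$. Conversely $I(\bx;\by)\le L\beta$, and $I(\bx;\by)\le\frac12\ln\det(\bI+\bS)$ because $\operatorname{Cov}\bx\preceq\bI/B$. With \eqref{poi}, this proves the formula for the mutual information.

\emph{Step 4: error rates.} The case $R>\RIT$ follows from Fano's inequality in each section. Let $R<\RIT$. Then $R$ is still below the threshold at $\tau_0\snr$, for some $\tau_0<1$. So the mutual information is $MR+o(M)$ both at $\tau_0\snr$ and at $\snr$. By the I-MMSE relation and monotonicity, the mean-square error on $\bG\bx$ at $\snr$ is $o(M)$. Lemmas~\ref{num} and \ref{rip}, applied to $\bx$, give $\epsilon\to0$. Here $\epsilon$ is the expected section error rate of a posterior sample, and the optimal decoder does at least as well.
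\end{proof}

\begin{proof}[Proof of Corollary \ref{layers}]
Let $\bx^{(t)}$ be the message of layer $t$, and let $\bz_t\sim\mathcal{N}(0,\snr^{-1}(1+s)^t\bI)$, so that $\bz_0$ is the channel noise. Put $\mathbf{v}_t=\sqrt{P_t}\bA\bx^{(t)}+\bz_{t-1}$. This is a channel with signal-to-noise ratio $s\le5/4$ and capacity $C/d=R$. Theorem~\ref{main} gives $h(\mathbf{v}_t)=h(\bz_t)-o(M)$. The second moments of $\mathbf{v}_t$ and $\bz_t$ differ by $O(L)$, so $D(\mathbf{v}_t\|\bz_t)=o(M)$.

We use two inequalities for the Wasserstein distance $W_2$ to a gaussian vector $\bz'\sim\mathcal{N}(0,\sigma^2\bI)$. Talagrand's inequality \cite{tal} states $W_2(\mathbf{v},\bz')^2\le2\sigma^2D(\mathbf{v}\|\bz')$. The HWI inequality \cite{ov} implies $D(\mathbf{v}\|\bz')\le W_2(\mathbf{v},\bz')\sqrt{\mathcal{I}}$, where $\mathcal{I}$ is the relative Fisher information.

The first gives $W_2(\mathbf{v}_t,\bz_t)=o(\sqrt M)$. Adding an independent vector to both arguments does not increase $W_2$, so induction on $t$ gives $W_2(\by,\bz_d)=o(\sqrt M)$. The relative Fisher information of $\by$ is $O(M)$, since $\by$ contains the noise $\bz_0$ and $\E\|\by\|^2=O(M)$. So the second inequality gives $D(\by\|\bz_d)=o(M)$. The second moments again differ by $O(L)$, and thus $I(\bx;\by)=h(\bz_d)-h(\bz_0)+o(M)=MC+o(M)$. Finally $H(\bx)=dL\beta=MC+o(M)$.
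\end{proof}

\section{Perspectives}\label{sec:persp}

The main open question is whether Theorem~\ref{main} holds for every $\snr$. The constant $5/4$ is probably not optimal, but Lemma~\ref{rip} is empty for $R\ge1/2$ nat, so high rates need a new idea. Heuristically, the case to exclude is that the columns lie in a lattice whose spacing is comparable to the noise. The function $\ell$ would then return to a low value at amplitude $1$, and the receiver could find the codeword without finding the message. We know no admissible example of this kind, and we cannot rule one out at high $\snr$. It would also be useful to know whether (A2) can be dropped, and to treat fixed section sizes and other memoryless channels. Finally, our proof provides no efficient decoder above the VAMP threshold.

\end{document}
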